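# The Strength of Lifted Facility Location Facets for the Uncapacitated Multiple Allocation Hub Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamacher, Labbé, Nickel and Sonneborn gave a rule that turns facets of the uncapacitated facility location polytope into valid inequalities for the uncapacitated hub location problem (UHL) with multiple allocation. We determine, up to a constant factor, the worst-case strength of all these inequalities together. For $n$ potential hubs, $q\ge n$ commodities and arbitrary non-negative costs, their facet-based formulation has integrality gap $\Theta(\min\{n,\sqrt{n\log q}\})$. After all lifted inequalities are added, the gap is $\Theta(\sqrt{n/\log n})$, independently of $q$. A gap of $n^{1/2-o(1)}$ remains for the usual collection, transfer and distribution costs if the distances need not satisfy the triangle inequality. We also derive new facets from cyclic projective planes. On an explicit instance one such facet raises the LP bound above $\sqrt n/2$, while all lifted inequalities together give at most $2\ln n+2$.

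**Keywords:** integer programming, hub location, facility location, lifting, facets, integrality gap.

## 1 Introduction

In the Uncapacitated Hub Location Problem (UHL) with multiple allocation one opens hubs at fixed costs and sends each commodity through one or two open hubs. If only one hub per route is permitted, the problem becomes the Uncapacitated Facility Location Problem (UFL), for which many facets are known (see e.g. [Cornuéjols and Thizy, 1982], [Cho et al., 1983]).

In [Hamacher et al., 2000] inequalities are *lifted* from UFL to UHL by giving a two-hub route the larger of the coefficients of its hubs. Lifting the elementary UFL constraints yields the formulation FACET-UHL, whose LP bound is still a standard of comparison (see [Fernández and Zerega, 2025]). The authors propose to continue with the other facets of UFL. We ask how far this programme can lead: *what integrality gap remains when every facet of UFL has been lifted?*

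For $n$ hubs, $q\ge n$ commodities and non-negative costs the answer is $\Theta(\sqrt{n/\log n})$, against $\Theta(\min\{n,\sqrt{n\log q}\})$ for FACET-UHL. Thus lifting removes the dependence on $q$. If in addition $q$ is bounded by a fixed power of $n$, lifting improves the worst case by a factor of order exactly $\log n$.

Judging a class of inequalities by its worst-case gap follows [Goemans, 1995]. Facets of UFL were carried over to the two-level problem in [Aardal et al., 1996], and facets of UHL were derived from set packing in [Marín et al., 2006]. For metric costs, constant-factor approximations are obtained by reduction to UFL in [Jost, 2023].

The closest results on gaps concern the minimum multicolored subgraph problem, which is UHL with transportation costs $0$ and $\infty$. For essentially the relaxation of FACET-UHL, [Konwar et al., 2004] prove an upper bound $O(\sqrt m\log q)$, where $m$ is the largest number of free routes of a commodity. They also obtain a lower bound $\Omega(\sqrt m)$ from random matchings. See [Hajiaghayi et al., 2006] for the weighted problem and [Charikar et al., 2011] for the special case Min-Rep. Our estimate for FACET-UHL extends this line of work to arbitrary costs. We know of no earlier analysis of the whole family of lifted inequalities, and the upper bound for this family is our main result.

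Section 2 defines the lifting closure and states the main theorem. In Section 3 we construct points of the closure and deduce the lower bounds. The upper bounds are proved in Section 4 for FACET-UHL and in Section 5 for the closure. Section 6 presents the new facets, and Section 7 contains some conclusions.

## 2 The Lifting Closure of UHL

Let $\mathcal H$ be the set of potential hubs and $\mathcal K$ the set of commodities, with $n:=|\mathcal H|\ge2$ and $q:=|\mathcal K|\ge2$. Opening hub $j$ costs $F_j\ge0$, and sending commodity $k$ via hubs $i$ and $j$ costs $C_{ijk}\ge0$. The corresponding variables are $Y_j$ and $X_{ijk}$.

Let $\mathcal E:=\{e\subseteq\mathcal H:1\le|e|\le2\}$ be the set of *routes*. For $e=\{i,j\}$ with $i\ne j$ we write $X_{ek}:=X_{ijk}+X_{jik}$, and for $e=\{j\}$ we write $X_{ek}:=X_{jjk}$. The cost $C_{ek}$ is that of the cheaper direction. The LP relaxation of FACET-UHL is

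$$
\begin{aligned}
\min\quad &\sum_{i,j,k}C_{ijk}X_{ijk}+\sum_jF_jY_j\\
\text{s.t.}\quad&\sum_{e\in\mathcal E}X_{ek}=1&&\text{for all }k\in\mathcal K,&&(1)\\
&\sum_{e\ni j}X_{ek}\le Y_j&&\text{for all }j\in\mathcal H,\ k\in\mathcal K,&&(2)\\
&X_{ijk}\ge0,\quad Y_j\le1&&\text{for all }i,j\in\mathcal H,\ k\in\mathcal K.&&(3)
\end{aligned}
$$

We denote its feasible set by $\mathcal Q$ and the convex hull of its integer points by $\mathcal P_{UHL}$. Likewise $\mathcal P_{UFL}$ is the convex hull of the binary points $(x,y)$ with $\sum_jx_{jk}=1$ and $x_{jk}\le y_j$ for all $j,k$.

Following [Hamacher et al., 2000], the *lift* of an inequality $\sum_{j,k}a_{jk}x_{jk}+\sum_jb_jy_j\le d$ that is valid for $\mathcal P_{UFL}$ is

$$\sum_{i,j,k}\max\{a_{ik},a_{jk}\}X_{ijk}+\sum_jb_jY_j\le d.\tag4$$

It is valid for $\mathcal P_{UHL}$, since each commodity can be reassigned to the hub of its route with the larger coefficient. The *lifting closure* $\mathcal L$ is the set of points of $\mathcal Q$ that satisfy all lifts, whether or not these define facets of $\mathcal P_{UHL}$. The maximum is subadditive, so it suffices to lift the facets of $\mathcal P_{UFL}$. Hence $\mathcal L$ is a polytope, and $\mathcal P_{UHL}\subseteq\mathcal L\subseteq\mathcal Q$.

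For $f\in\mathbb R^{\mathcal H}$ and $T\subseteq\mathcal H$ we put $f(T):=\sum_{j\in T}f_j$. We also put $X_k[T]:=\sum_{e\subseteq T}X_{ek}$. Euler's number is written $\mathrm e$.

**Lemma 2.1** *A point $(X,Y)\in\mathcal Q$ lies in $\mathcal L$ if and only if for all real vectors $(f_j)$ and $(c_{jk})$ there is a non-empty $T\subseteq\mathcal H$ with*

$$f(T)+\sum_k\min_{j\in T}c_{jk}\ \le\ f\cdot Y+\sum_k\sum_{e\in\mathcal E}X_{ek}\min_{j\in e}c_{jk}.\tag5$$

**Proof:** Put $a:=-c$ and $b:=-f$. The smallest $d$ giving a valid inequality for $\mathcal P_{UFL}$ is minus the minimum over $T$ of the left-hand side of (5). For this $d$, inequality (4) says that (5) holds for a minimizing $T$. □

Let $z$, $z_{\mathcal L}$ and $z_{\mathcal Q}$ be the optimal values over $\mathcal P_{UHL}$, $\mathcal L$ and $\mathcal Q$. The integrality gaps $\gamma_{\mathcal L}(n,q)$ and $\gamma_{\mathcal Q}(n,q)$ are the suprema of $z/z_{\mathcal L}$ and $z/z_{\mathcal Q}$ over all non-negative costs, with $0/0:=1$.

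**Theorem 2.2** *For $q\ge n\ge2$ we have, with absolute implied constants,*

$$\gamma_{\mathcal Q}(n,q)=\Theta\big(\min\{n,\sqrt{n\log q}\}\big)\qquad\text{and}\qquad\gamma_{\mathcal L}(n,q)=\Theta\big(\sqrt{n/\log n}\big).$$

*Both upper bounds hold for all $q\ge2$.*

This is the combination of Theorems 3.2, 4.3 and 5.5 below.

## 3 Constructing points in the lifting closure

A point of $\mathcal Q$ can be moved into $\mathcal L$ by enlarging $Y$ and diverting a small part of the flow to one hub.

**Lemma 3.1** *For every $h\in\mathcal H$ and $s\ge1$,*

$$z_{\mathcal L}\le s\,z_{\mathcal Q}+F_h+\mathrm e^{-s}\sum_kC_{hhk}.$$

**Proof:** Let $(X,Y)$ be optimal over $\mathcal Q$ and let $\delta:=\mathrm e^{-s}$. Obtain $X'$ from $(1-\delta)X$ by sending a further $\delta$ of each commodity via $h$ alone. Put $Y'_h:=1$ and $Y'_j:=1-\mathrm e^{-sY_j}$ for $j\ne h$. Then $(1-\delta)Y_j\le Y'_j\le sY_j$ for $j\neq h$. So $(X',Y')$ lies in $\mathcal Q$ and costs at most the stated amount.

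Let $T$ contain each hub $j$ independently with probability $Y'_j$. In particular $h\in T$. We claim that

$$\Pr[T\subseteq I]\le X'_k[I]\qquad\text{for all }I\subseteq\mathcal H,\ k\in\mathcal K.$$

If $h\notin I$, the left-hand side is zero. Otherwise put $y:=Y(\mathcal H\setminus I)$. By (1), (2) and the convexity of the exponential function,

$$X'_k[I]\ge(1-\delta)\max\{1-y,0\}+\delta\ge\mathrm e^{-sy}=\Pr[T\subseteq I].$$

Applying the claim to the sets $I=\{j:c_{jk}>t\}$ and integrating over $t$ gives $\mathbb E\min_{j\in T}c_{jk}\le\sum_eX'_{ek}\min_{j\in e}c_{jk}$. Moreover $\mathbb Ef(T)=f\cdot Y'$. Thus (5) holds for $(X',Y')$ in expectation, and hence for some $T$. □

We apply the lemma to random matchings, as used in [Konwar et al., 2004].

**Theorem 3.2** *For $q\ge n$ we have $\gamma_{\mathcal Q}(n,q)=\Omega(\min\{n,\sqrt{n\log q}\})$ and $\gamma_{\mathcal L}(n,q)=\Omega(\sqrt{n/\log n})$.*

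**Proof:** We may assume that $n$ is large. Let $n'\in\{n-1,n\}$ be even, let $n\le q'\le q$, and put

$$\sigma:=\Big\lfloor\min\big\{n'/4,\ \sqrt{n'\ln q'/8}\big\}\Big\rfloor.$$

Choose independent uniformly random perfect matchings $M_1,\dots,M_{q'}$ on a fixed set of $n'$ hubs.

Let $S$ consist of $\sigma$ of these hubs, and reveal their partners in $M_k$ one by one. If the first $t$ partners lie outside $S$, the next lies inside $S$ with probability

$$\frac{\sigma-1-t}{n'-1-2t}\le\frac{2(\sigma-1-t)}{n'}\le\frac12.$$

Since $1-x\ge\mathrm e^{-2x}$ on $[0,\frac12]$, the set $S$ contains no edge of $M_k$ with probability at least $\exp(-2\sigma^2/n')\ge(q')^{-1/4}$. The probability that some $S$ contains an edge of every matching is therefore at most $n^\sigma\exp(-(q')^{3/4})$. This is less than $1$, because $\sigma\ln n\le\sqrt{q'}(\ln q')^{3/2}$. We fix matchings for which no such $S$ exists.

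Let $F_j:=1$ for all $j$. For $k\le q'$ let $C_{ijk}:=0$ if $\{i,j\}\in M_k$, and $C_{ijk}:=n$ otherwise. The other commodities have zero costs. A solution either opens more than $\sigma$ hubs or uses a route of cost $n$, so $z\ge\sigma$.

Now spread each commodity $k\le q'$ uniformly over $M_k$, and the others over $M_1$. With $Y_j=2/n'$ on the matched hubs this gives $z_{\mathcal Q}\le2$.

The choice $q'=q$ proves the first bound. For $q'=n$ we have $\sigma=\Theta(\sqrt{n\log n})$, and Lemma 3.1 with $s=2\ln n$ gives $z_{\mathcal L}\le4\ln n+2$. This proves the second bound. □

In this example each commodity has its own cheap hub connections. In the test problems of [Hamacher et al., 2000] the hubs are cities, the commodities are pairs $k=(k_1,k_2)$ of cities, and

$$C_{ijk}=W_{k_1k_2}\,(d_{k_1i}+\alpha d_{ij}+d_{jk_2}).\tag6$$

This form alone does not reduce the exponent $\frac12$. To see this we use the graphs of [Ruzsa and Szemerédi, 1978].

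**Proposition 3.3** *Fix $\alpha\in(0,1]$. For infinitely many $n$ there are instances with unit fixed costs and transportation costs (6) such that $z/z_{\mathcal L}\ge n^{1/2-o(1)}$. Here $W$ and $d$ take values in $\{0,1\}$, and $d$ is symmetric with zero diagonal but is not required to satisfy the triangle inequality.*

**Proof:** By [Behrend, 1946] there is a set $\mathcal B\subseteq\{1,\dots,N\}$ of size $N^{1-o(1)}$ in which $b+b''=2b'$ implies $b=b'=b''$. Take the $n=7N$ cities

$$o_1,\dots,o_N,\qquad u_1,\dots,u_{2N},\qquad v_1,\dots,v_{3N},\qquad t_1,\dots,t_N.$$

For $1\le x\le N$ and $b\in\mathcal B$, give distance $0$ to the three edges of the path $o_x,u_{x+b},v_{x+2b},t_x$. All other pairs of distinct cities have distance $1$. The pairs $(o_x,t_x)$ have demand $1$, and all other demands are $0$.

A free route for $(o_x,t_x)$ must have the form $(u_{x+b},v_{x+2b'})$ with $(x+b,x+2b')=(x'+b'',x'+2b'')$ for some $x'$ and $b,b',b''\in\mathcal B$. This gives $b+b''=2b'$, hence $b=b'$. So the free routes of $(o_x,t_x)$ form a matching of size $|\mathcal B|$, and these matchings are pairwise disjoint.

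Fewer than $\sqrt N$ hubs therefore serve at most $N/2$ of the demands for free. Every other demand pays at least $\alpha$, so $z\ge\min\{\sqrt N,\alpha N/2\}$. Spreading each demand uniformly over its matching gives $z_{\mathcal Q}\le5N/|\mathcal B|=N^{o(1)}$. Lemma 3.1 with $s=\ln N$ now gives $z_{\mathcal L}\le N^{o(1)}$. □

## 4 Rounding points of FACET-UHL

In this section and the next we fix a point $(X,Y)\in\mathcal Q$ of cost at most $1$ and bound $z$. By scaling the costs, this bounds the gap. We may assume that all $Y_j$ are positive: otherwise take a convex combination with an integer solution that opens all hubs, and pass to the limit.

We regard a set $G\subseteq\mathcal E$ as a graph on $\mathcal H$ whose one-element routes are loops. A set $S\subseteq\mathcal H$ is *independent* in $G$ if it contains no member of $G$.

As $t$ runs through $[0,1]$, the graph $\{e:C_{ek}\le t\}$ takes finitely many values. We call them the *tests* of commodity $k$, and tests of different commodities are always considered distinct. The *weight* $w(G)$ of a test is the length of the corresponding interval of values $t$. The weights of the tests of one commodity sum to $1$.

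For a test $G$ of $k$ let $\delta(G):=\sum_{e\notin G}X_{ek}$. Then $X_k[I]\le\delta(G)$ whenever $I$ is independent in $G$, and

$$\sum_Gw(G)\delta(G)=\sum_{e,k}\min\{1,C_{ek}\}X_{ek}\le1.\tag7$$

Let $u(S)$ be the total weight of the tests in which $S$ is independent. Equivalently,

$$u(S)=\sum_k\min\Big\{1,\ \min_{e\subseteq S}C_{ek}\Big\},$$

where an empty minimum is $\infty$.

**Lemma 4.1** *For every $S\subseteq\mathcal H$ we have $z\le F(S)+u(S)$.*

**Proof:** By (2), each commodity $k$ satisfies $\sum_eX_{ek}(F(e)+C_{ek})\le1$. So it has a route $e$ with $F(e)+C_{ek}\le1$. Open $S$. If $S$ contains no route of cost less than $1$ for $k$, also open and use this route $e$. □

Let $\lambda$ be a positive integer. We give each hub $j$ a number $\lambda$ of trials with success probability $Y_j$, all trials being independent. Let $R$ be the set of hubs with at least one success. Then $\mathbb EF(R)\le\lambda$.

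For a test $G$ let $\mu(G)$ be the maximum of $\sum_{e\in G}v_e$ over all $v\in\mathbb R^G_{\ge0}$ satisfying

$$v_{\{i,j\}}\le\lambda^2Y_iY_j\quad\text{for }\{i,j\}\in G,\ i\ne j,\qquad\qquad\sum_{e\ni j}v_e\le\lambda Y_j\quad\text{for }j\in\mathcal H.\tag8$$

We use Janson's inequality [Janson et al., 2000, Theorem 2.18]. Consider finitely many events, each requiring that a given set of independent trials all succeed. Let $\mu$ be the sum of their probabilities. Let $\Delta$ be the sum of $\Pr[A\cap A']$ over ordered pairs of distinct events that share a trial. Then the probability that no event occurs is at most $\exp(-\mu^2/(\mu+\Delta))$.

**Lemma 4.2** *Let $G$ be a test and $\mu:=\mu(G)$.*

*(a) $R$ is independent in $G$ with probability at most $\mathrm e^{-\mu/3}$.*

*(b) There is a set $Z\subseteq\mathcal H$ with $Y(Z)\le2\mu/\lambda$ such that $G-Z$ has no loops and $\sum_{\{i,j\}\in G-Z}Y_iY_j\le\mu/\lambda^2$.*

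**Proof:** Let $v$ be optimal in (8).

(a) We may assume $\mu>0$. For every $e\in G$ and every choice of one trial at each hub of $e$, consider the event that these trials and one further private trial all succeed. The private trial has success probability $v_e/\prod_{j\in e}(\lambda Y_j)$, which is at most $1$ by (8). The probabilities of these events sum to $\mu$. If one of them occurs, $R$ is not independent in $G$.

The events involving a fixed trial of hub $j$ have total probability $\sigma_j:=\lambda^{-1}\sum_{e\ni j}v_e\le Y_j$. Two distinct events share at most one trial. Hence

$$\Delta\le\sum_j\lambda\sigma_j^2/Y_j\le\sum_j\lambda\sigma_j\le2\mu,$$

and Janson's inequality gives (a).

(b) Let $Z$ be the set of hubs whose second constraint in (8) is tight. Then $\lambda Y(Z)\le2\mu$. By optimality there is no loop outside $Z$, and every edge $\{i,j\}$ of $G-Z$ has $v_{\{i,j\}}=\lambda^2Y_iY_j$. □

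**Theorem 4.3** *For all $n,q\ge2$ we have $\gamma_{\mathcal Q}(n,q)\le\min\{2n+2,\ \sqrt{48n\ln q}+4\}$.*

**Proof:** By (7), the tests with $\delta(G)>\frac12$ have total weight at most $2$.

Let $S:=\{j:Y_j\ge1/(2n)\}$. Then $F(S)\le2n$ and $Y(\mathcal H\setminus S)<\frac12$. By (2), $S$ contains a member of every test with $\delta(G)\le\frac12$. So Lemma 4.1 gives $z\le2n+2$.

Now let $\lambda:=\lceil\sqrt{48n\ln q}\,\rceil$. We may assume $\lambda\le2n$. Let $\delta(G)\le\frac12$, take $Z$ from Lemma 4.2, and form $Z'$ by choosing from each edge of $G-Z$ an end with the smaller $Y$-value. Then

$$Y(Z')^2\le n\sum_{j\in Z'}Y_j^2\le n\mu(G)/\lambda^2.$$

Since $Z\cup Z'$ meets every member of $G$, constraint (2) gives

$$\tfrac12\le2\mu(G)/\lambda+\sqrt{n\mu(G)}/\lambda.$$

Thus $\mu(G)\ge\min\{\lambda/8,\lambda^2/(16n)\}\ge3\ln q$. All tests together have weight $q$, so Lemma 4.2(a) gives $\mathbb Eu(R)\le3$. Hence $z\le\lambda+3$. □

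## 5 Rounding points of the lifting closure

From now on $(X,Y)\in\mathcal L$. We put

$$\ell:=\ln n,\qquad\lambda:=\lceil100\sqrt{n/\ell}\,\rceil,\qquad m_1:=\lceil\sqrt{n\ell}\,\rceil.$$

By Theorem 4.3 we may assume that $n$ exceeds a suitable absolute constant. All asymptotic estimates below are uniform in $q$, the costs and the point $(X,Y)$.

A lifted inequality allows us to specify one set $I_k$ for each commodity. It then supplies a cheap set $T$ that lies in few of the $I_k$. What we need is a cheap set that is independent in few tests. We therefore choose the $I_k$ as random independent sets. The difficulty is that $T$ depends on this choice, and the first lemma bounds what $T$ can gain from that. Its proof is a weighted union bound of the kind used in learning theory [McAllester, 1999].

**Lemma 5.1** *Let $V\subseteq\mathcal H$. Let $I_k$, $k\in\mathcal K$, be stochastically independent random subsets of $\mathcal H$, each of which is always either empty or a superset of $\mathcal H\setminus V$. Put $\pi(T):=\sum_k\Pr[T\subseteq I_k]$. Then for every $f\in\mathbb R^{\mathcal H}$ there is a non-empty $T$ with*

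$$f(T)+\tfrac12\pi(T)\le f\cdot Y+\sum_k\mathbb EX_k[I_k]+1+\ell\,Y(V).$$

**Proof:** For $A\subseteq V$ let $N(A)$ be the number of $k$ with $I_k\ne\emptyset$ and $A\subseteq I_k$. For non-empty $T$, the number of $k$ with $T\subseteq I_k$ is $N(T\cap V)$, and its expectation is $\pi(T)$.

Each $N(A)$ is a sum of independent indicator variables. Since $1-1/\mathrm e\ge\frac12$, we get $\mathbb E\,\mathrm e^{-N(A)}\le\mathrm e^{-\mathbb EN(A)/2}$. Therefore

$$\Lambda:=\sum_{A\subseteq V}n^{-|A|}\exp\big(\tfrac12\mathbb EN(A)-N(A)\big)$$

satisfies $\mathbb E\Lambda\le(1+1/n)^n\le\mathrm e$, and so $\mathbb E\ln\Lambda\le1$. Fix an outcome with

$$\ln\Lambda+\sum_kX_k[I_k]\le1+\sum_k\mathbb EX_k[I_k].$$

Bounding $\Lambda$ below by a single term, we obtain for every non-empty $T$

$$\tfrac12\pi(T)\le N(T\cap V)+\ell\,|T\cap V|+\ln\Lambda.$$

Now apply Lemma 2.1 with $c_{jk}=1$ for $j\in I_k$ and $c_{jk}=0$ otherwise, and with $f_j$ increased by $\ell$ for $j\in V$. It yields a non-empty $T$ with

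$$f(T)+\ell\,|T\cap V|+N(T\cap V)\le f\cdot Y+\ell\,Y(V)+\sum_kX_k[I_k].$$

Adding the last three inequalities proves the lemma. □

Our first application removes the dependence on $q$.

**Lemma 5.2** *There is a set $S_0$ with $F(S_0)\le2\lambda+3$ and $u(S_0)\le\mathrm e^{m_1}$.*

**Proof:** Independently for each $k$, draw a test $G$ of $k$ with probability $w(G)$, and a copy $R_k$ of $R$. Put $I_k:=R_k$ if $R_k$ is independent in $G$, and $I_k:=\emptyset$ otherwise. By (7), $\sum_k\mathbb EX_k[I_k]\le1$.

Let $g_j:=-\ln\Pr[j\in R]$. From $(1-Y_j)^\lambda\le1/(1+\lambda Y_j)$ we get $g_j\le1/(\lambda Y_j)$, so $g\cdot Y\le n/\lambda$. Conditioned on $T\subseteq R$, the set $R$ is distributed as $T\cup R$. Hence for non-empty $T$

$$\pi(T)=\mathrm e^{-g(T)}\,\mathbb Eu(T\cup R).$$

Apply Lemma 5.1 with $V=\mathcal H$ and $f=B\,(F+(\lambda/n)g)$, where $B:=2+n\ell$. Its right-hand side is at most $3B$. So there is a $T$ with

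$$F(T)\le3,\qquad g(T)\le3n/\lambda,\qquad\pi(T)\le6B.$$

Thus $\mathbb Eu(T\cup R)\le6B\mathrm e^{3n/\lambda}$. Since $\mathbb EF(R)\le\lambda$, some outcome satisfies both $F(R)\le2\lambda$ and $u(T\cup R)\le12B\mathrm e^{3n/\lambda}$. The last bound is at most $\mathrm e^{m_1}$, because $3n/\lambda\le0.03\,m_1$. We take $S_0:=T\cup R$. □

By Lemma 4.2(a), further copies of $R$ deal with the tests for which $\mu(G)$ is large. For the other tests we construct a random independent set that contains any given independent set with a controlled probability. The construction uses the familiar rule of keeping the local minima of random labels (see e.g. [Luby, 1986]). For $m>0$ let

$$\Psi(m):=\frac{2m\ell+\sqrt{2mn}}{\lambda}.$$

**Lemma 5.3** *Let $G$ be a test with $\mu(G)\le m$. There are a vector $\psi^G\ge0$ with $\psi^G\cdot Y\le\Psi(m)$ and a random set $I^G$, always independent in $G$, such that*

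$$\Pr[T\subseteq I^G]\ge\tfrac14\mathrm e^{-\psi^G(T)}\qquad\text{for every }T\text{ that is independent in }G.$$

**Proof:** Take $Z$ from Lemma 4.2. For $j\notin Z$ let $\Gamma_j$ be the set of neighbours of $j$ in $G-Z$. Define

$$\psi^G_j:=\ell\quad\text{for }j\in Z,\qquad\qquad\psi^G_j:=\ln\big(1+Y(\Gamma_j)/Y_j\big)\quad\text{for }j\notin Z.$$

By $\ln(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality,

$$\sum_{j\notin Z}Y_j\psi^G_j\le\sum_{j\notin Z}\sqrt{Y_jY(\Gamma_j)}\le\sqrt{2mn}/\lambda.$$

Together with $Y(Z)\le2m/\lambda$ this gives $\psi^G\cdot Y\le\Psi(m)$.

Give each $j\notin Z$ an independent exponential label of rate $Y_j$. Let $J$ be the set of those $j\notin Z$ whose label is smaller than all labels in $\Gamma_j$. Then $J$ is independent in $G$, and $\Pr[j\in J]=\mathrm e^{-\psi^G_j}$ for $j\notin Z$.

Independently of the labels, form $A\subseteq Z$ by selecting each element independently with probability $1/n$. If $A$ is independent in $G$, let $I^G$ consist of $A$ and all elements of $J$ that have no neighbour in $A$. Otherwise let $I^G:=\emptyset$.

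Let $T$ be independent in $G$. If $A=T\cap Z$ and $T\setminus Z\subseteq J$, then $T\subseteq I^G$. The first event has probability at least

$$n^{-|T\cap Z|}(1-1/n)^n\ge\tfrac14\mathrm e^{-\psi^G(T\cap Z)}.$$

The events $\{j\in J\}$ with $j\in T\setminus Z$ are all decreasing in the labels on $T\setminus Z$ and increasing in the other labels. By the inequality of [Harris, 1960], events that are monotone in the same sense in each of several independent variables occur jointly with at least the product of their probabilities. So $\Pr[T\setminus Z\subseteq J]\ge\mathrm e^{-\psi^G(T\setminus Z)}$, and the lemma follows. □

**Lemma 5.4** *Let $\mathcal A$ be a set of tests with $\mu(G)\le m$ and total weight $U>0$, and let $\beta>0$. Let $B$ be either of the numbers*

$$B_1:=2+n\ell,\qquad\qquad B_2:=2+n^{1/3}\ell+U\Big(\frac{2m}{\lambda}+\frac{mn^{2/3}}{\lambda^2}\Big).$$

*Then there is a set $T$ with $F(T)\le3$ such that the tests of $\mathcal A$ in which $T$ is independent have total weight at most*

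$$\frac{3\Psi(m)}{\beta}\,U+24\,\mathrm e^\beta B.\tag9$$

**Proof:** Let $V:=\mathcal H$ if $B=B_1$, and $V:=\{j:Y_j\le n^{-2/3}\}$ otherwise. Independently for each $k$, draw a test $G$ of $k$ with probability $w(G)$. If $G\in\mathcal A$, draw $I^G$ and put $I_k:=I^G\cup(\mathcal H\setminus V)$. Otherwise put $I_k:=\emptyset$. We claim that

$$\sum_k\mathbb EX_k[I_k]+1+\ell\,Y(V)\le B.\tag{10}$$

For $V=\mathcal H$ this follows from (7). In the other case $Y(V)\le n^{1/3}$, and every route of $G$ inside $I_k$ meets $\mathcal H\setminus V$. With $Z$ from Lemma 4.2, the routes meeting $Z$ carry flow at most $2m/\lambda$. An edge $e=\{i,j\}$ of $G-Z$ that meets $\mathcal H\setminus V$ carries

$$X_{ek}\le\min\{Y_i,Y_j\}\le n^{2/3}Y_iY_j.$$

Hence $X_k[I_k]\le\delta(G)+2m/\lambda+mn^{2/3}/\lambda^2$ for $G\in\mathcal A$. Together with (7) this gives (10).

Put $\bar\psi:=U^{-1}\sum_{G\in\mathcal A}w(G)\psi^G$, and apply Lemma 5.1 with $f=B\,(F+\bar\psi/\Psi(m))$. By (10) its right-hand side is at most $3B$. We obtain a $T$ with

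$$F(T)\le3,\qquad\bar\psi(T)\le3\Psi(m),\qquad\pi(T)\le6B.$$

The tests of $\mathcal A$ with $\psi^G(T)>\beta$ have total weight at most $3\Psi(m)U/\beta$. By Lemma 5.3, every other test of $\mathcal A$ in which $T$ is independent contributes at least $w(G)\mathrm e^{-\beta}/4$ to $\pi(T)$. So those tests have total weight at most $24\mathrm e^\beta B$. □

**Theorem 5.5** *For all $n,q\ge2$ we have $\gamma_{\mathcal L}(n,q)=O(\sqrt{n/\log n})$.*

**Proof:** Let $u_m(S)$ be the total weight of the tests with $\mu(G)\le m$ in which $S$ is independent. We start with the set $S:=S_0$ of Lemma 5.2. A *step at level $m$* applies Lemma 5.4 to the tests counted by $U:=u_m(S)$ and adds the resulting set $T$ to $S$. It increases $F(S)$ by at most $3$ and reduces $u_m(S)$ to at most (9). No $u_{m'}(S)$ increases.

Put $m_0:=\lceil n^{0.4}\rceil<m_1$. Our aim is to reach

$$u_m(S)\le n^{0.45}\mathrm e^m\qquad\text{for all integers }m\ge1.\tag{11}$$

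*First phase.* As long as $U=u_{m_1}(S)>\mathrm e^{m_0}$, make a step at level $m_1$ with $\beta=n^{0.39}$ and $B=B_1$. We have $\Psi(m_1)=O(n^{1/4}\ell)$. So the ratio of (9) to $U$ is at most

$$O(n^{-0.14}\ell)+24(2+n\ell)\exp(n^{0.39}-n^{0.4})\le n^{-0.1}.$$

Initially $U\le\mathrm e^{m_1}$, so this phase ends after at most $\lceil10m_1/\ell\rceil=O(\lambda)$ steps. Now (11) holds for $m_0\le m\le m_1$. It also holds for $m>m_1$, because $u(S)\le\mathrm e^{m_1}$.

*Second phase.* Consider $m=m_0-1,\dots,1$ in turn. When $m$ is reached, we have

$$U=u_m(S)\le u_{m+1}(S)\le n^{0.45}\mathrm e^{m+1}.$$

If $U>n^{0.45}\mathrm e^m$, make one step at level $m$ with $\beta=(m+\ell)/10$. Since $\ell/\lambda=o(1)$ and $\sqrt{2m\ell}\le(m+\ell)/\sqrt2$,

$$\Psi(m)\le\frac{2m\ell}{\lambda}+\frac{\sqrt{2m\ell}}{100}\le\frac{m+\ell}{120}.$$

So the first term of (9) is at most $U/4$. For the second term we use $\mathrm e^\beta=n^{0.1}\mathrm e^{m/10}$ and distinguish two cases.

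case (a): $m\ge\ell$. We take $B=B_1$ and get

$$\mathrm e^\beta B_1/U\le(2+n\ell)\,n^{-0.35}\mathrm e^{-0.9m}\le(2+n\ell)\,n^{-1.25}=o(1).$$

case (b): $m<\ell$. We take $B=B_2$ and get

$$\mathrm e^\beta B_2/U\le n^{-0.35}(2+n^{1/3}\ell)+n^{0.2}\cdot O(\ell^2n^{-1/3})=o(1).$$

In both cases (9) is at most $U/\mathrm e$, which establishes (11) for this $m$. This phase has at most $m_0=O(\lambda)$ steps.

We now have (11) and $F(S)=O(\lambda)$. Let $S'$ be the union of $S$ and six independent copies of $R$. If $m-1\le\mu(G)\le m$, Lemma 4.2(a) shows that all six copies are independent in $G$ with probability at most $\mathrm e^{-2(m-1)}$. Therefore

$$\mathbb Eu(S')\le\sum_{m\ge1}n^{0.45}\mathrm e^m\mathrm e^{-2(m-1)}\le5n^{0.45}.$$

Lemma 4.1 gives $z\le F(S)+6\lambda+5n^{0.45}=O(\lambda)$. □

This completes the proof of Theorem 2.2.

## 6 Facets of UHL from projective planes

Theorem 2.2 implies that some facets of $\mathcal P_{UHL}$ are far from being consequences of the lifted inequalities. In this section we give an explicit class.

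Let $p\ge2$ be a prime power and let $q\ge n=p^2+p+1$. By [Singer, 1938] there is a set $D\subseteq\mathbb Z_n$ of $p+1$ residues such that every non-zero residue is the difference of exactly one ordered pair from $D$. The $n$ translates of $D$ are called *lines*. Two lines meet in exactly one point. So the line–point incidence matrix $A$ satisfies $AA^{\mathsf T}=pI+\mathbf 1\mathbf 1^{\mathsf T}$ and is non-singular.

We number the hubs $0,\dots,n-1$ and the commodities $0,\dots,q-1$. For $i\ne j$ let $\|i-j\|\in\{1,\dots,(n-1)/2\}$ be the cyclic distance in $\mathbb Z_n$.

**Theorem 6.1** *Under these assumptions the inequality*

$$2\sum_{i\ne j}X_{i,j,\|i-j\|}\ \le\ (p+2)\sum_jY_j+p\sum_jX_{jjj}-2(p+1)\tag{12}$$

*defines a facet of $\mathcal P_{UHL}$.*

**Proof:** We begin with validity. At an integer point with $s$ open hubs, the left-hand side is at most $\min\{s(s-1),\,p(p+1)\}$.

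If $s=1$ and $j$ is the open hub, then $X_{jjj}=1$ and both sides vanish. If $2\le s\le p+1$, then $(s-2)(s-p-1)\le0$, that is, $s(s-1)\le(p+2)s-2(p+1)$. If $s>p+1$, the right-hand side exceeds $p(p+1)$. So (12) is valid, and it is strict when all hubs are open.

Call $(i,j)$ *neutral* for $k$ if $X_{ijk}$ does not occur in (12). The following integer points satisfy (12) with equality.

(a) Exactly one hub is open.

(b) Exactly two hubs $i,j$ are open. Commodity $\|i-j\|$ uses $(i,j)$ or $(j,i)$, and every other commodity uses any neutral route within $\{i,j\}$.

(c) Exactly the hubs of a line are open. Each commodity $k\in\{1,\dots,(n-1)/2\}$ uses the pair of this line at cyclic distance $k$, and all others use neutral routes.

Suppose that $\sum a_{ijk}X_{ijk}+\sum b_jY_j=d$ holds at all these points. We show that this equation is a linear combination of the equations (1) and of (12) taken with equality.

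Fix $k$, and join two hubs $i,j\ne k$ whenever $\|i-j\|\ne k$. This graph has at least six vertices, each with at most two non-neighbours, so it is connected. Comparing points of type (b) gives $a_{iik}=a_{jjk}$ along its edges. If $(i,j)$ is neutral for $k$ and $i\ne j$, then one end, say $i$, differs from $k$, and type (b) gives $a_{ijk}=a_{jik}=a_{iik}$. Hence all neutral routes of $k$ have the same coefficient. After subtracting multiples of (1) we may assume that it is zero for every $k$.

The points of types (a) and (b) now give

$$a_{jjj}=d-b_j,\qquad\qquad a_{i,j,\|i-j\|}=d-b_i-b_j.$$

Substituting into a point of type (c) on a line $S$ yields $\big(\binom{p+1}2-1\big)d=(p-1)\,b(S)$. Thus $b(S)=(p+2)d/2$ for every line. As $A$ is non-singular, $b_j=(p+2)d/(2(p+1))$ for all $j$. So all coefficients are determined by $d$, and the equation is a multiple of (12) taken with equality. □

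**Corollary 6.2** *Let $F_j=1$ for all $j$. For $1\le k\le(n-1)/2$ let $C_{ijk}=0$ if $i\neq j$ and $\|i-j\|=k$, and $C_{ijk}=1$ otherwise. Let the remaining commodities have zero costs. Then $z_{\mathcal L}\le2\ln n+2$, whereas the minimum over $\mathcal Q$ subject to the single inequality (12) exceeds $\sqrt n/2$.*

**Proof:** Spread each commodity $k\in\{1,\dots,(n-1)/2\}$ uniformly over the $n$ routes $(i,i+k)$, and treat the remaining commodities like commodity $1$. With $Y_j=2/n$ this gives $z_{\mathcal Q}\le2$. Lemma 3.1 with $s=\ln n$ gives the first bound.

Now let a point of $\mathcal Q$ satisfy (12), and let $\rho$ be its transportation cost. The left-hand side of (12) equals $p(p+1)-2\rho$. Using $X_{jjj}\le Y_j$ we obtain

$$2(p+1)\sum_jY_j+2\rho\ge(p+1)(p+2).$$

Hence the total cost is at least $(p+2)/2>\sqrt n/2$. □

## 7 Conclusions

We have determined the worst-case strength of all inequalities lifted from UFL to UHL. For non-negative costs and $q\ge n$, they reduce the integrality gap of FACET-UHL from $\Theta(\min\{n,\sqrt{n\log q}\})$ to $\Theta(\sqrt{n/\log n})$. Any further asymptotic improvement requires inequalities that are not consequences of lifting. For large $p$ the facets (12) are of this kind.

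These statements concern the strength of relaxations. We have not optimized the constants, and the proof of Theorem 5.5 gives no polynomial algorithm, since each step solves an instance of UFL. Our lower bounds do not apply to metric costs, so they are consistent with the small gaps observed on the usual test data.

For costs of the form (6) with arbitrary non-negative distances and fixed $\alpha>0$, the worst-case gap of the closure is $n^{1/2-o(1)}$ by Proposition 3.3 and Theorem 5.5. We do not know its exact order. The proof of Proposition 3.3 suggests that it depends on how dense Ruzsa–Szemerédi graphs can be.

## References

[Aardal et al., 1996] Aardal, K., Labbé, M., Leung, J., and Queyranne, M. (1996). On the two-level uncapacitated facility location problem. *INFORMS Journal on Computing*, 8:289–301.

[Behrend, 1946] Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332.

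[Charikar et al., 2011] Charikar, M., Hajiaghayi, M., and Karloff, H. (2011). Improved approximation algorithms for label cover problems. *Algorithmica*, 61:190–206.

[Cho et al., 1983] Cho, D., Johnson, E., Padberg, M., and Rao, M. (1983). On the uncapacitated plant location problem I: Valid inequalities and facets. *Mathematics of Operations Research*, 8:579–589.

[Cornuéjols and Thizy, 1982] Cornuéjols, G. and Thizy, J.-M. (1982). Some facets of the simple plant location polytope. *Mathematical Programming*, 23:50–74.

[Fernández and Zerega, 2025] Fernández, E. and Zerega, N. (2025). A strong formulation for multiple allocation hub location based on supermodular inequalities. arXiv:2510.25490.

[Goemans, 1995] Goemans, M. X. (1995). Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349.

[Hajiaghayi et al., 2006] Hajiaghayi, M. T., Jain, K., Lau, L. C., Măndoiu, I. I., Russell, A., and Vazirani, V. V. (2006). Minimum multicolored subgraph problem in multiplex PCR primer set selection and population haplotyping. In *Computational Science – ICCS 2006*. Springer.

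[Hamacher et al., 2000] Hamacher, H. W., Labbé, M., Nickel, S., and Sonneborn, T. (2000). Polyhedral properties of the uncapacitated multiple allocation hub location problem. ITWM Report 20, Kaiserslautern. Journal version: Adapting polyhedral properties from facility to hub location problems. *Discrete Applied Mathematics*, 145:104–116, 2004.

[Harris, 1960] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20.

[Janson et al., 2000] Janson, S., Łuczak, T., and Ruciński, A. (2000). *Random Graphs*. Wiley, New York.

[Jost, 2023] Jost, N. (2023). An approximation algorithm for multi allocation hub location problems. arXiv:2307.07433.

[Konwar et al., 2004] Konwar, K., Măndoiu, I., Russell, A., and Shvartsman, A. (2004). Approximation algorithms for minimum PCR primer set selection with amplification length and uniqueness constraints. arXiv:cs/0406053.

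[Luby, 1986] Luby, M. (1986). A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15:1036–1053.

[Marín et al., 2006] Marín, A., Cánovas, L., and Landete, M. (2006). New formulations for the uncapacitated multiple allocation hub location problem. *European Journal of Operational Research*, 172:274–292.

[McAllester, 1999] McAllester, D. A. (1999). Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363.

[Ruzsa and Szemerédi, 1978] Ruzsa, I. Z. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, volume II, pages 939–945. North-Holland.

[Singer, 1938] Singer, J. (1938). A theorem in finite projective geometry and some applications to number theory. *Transactions of the American Mathematical Society*, 43:377–385.
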